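# Optimal Learning Time of the Perceptron Near Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier in dimension $d$ can fit up to $2d$ randomly labeled Gaussian points, and the classical learning rules slow down as this limit is approached. We determine how much of the slowdown is unavoidable. Given $2(1-\epsilon)d$ points, $\Theta(\epsilon^{-1/3})$ passes over the data are necessary and sufficient to fit all but an $o(\epsilon)$ fraction of them. A further $O(\log\log d)$ passes suffice to fit every point. The lower bound covers all algorithms with at most $\epsilon^{14}d^2$ bits of memory, regardless of their running time. More generally, for a margin $\kappa\in[0,1]$ and a load that is a factor $1-\epsilon$ of the Gardner capacity, the optimal number of passes is $\Theta\big(\kappa^{-1}\log(1+\kappa\epsilon^{-1/3})\big)$.

## 1 Introduction

Fitting random labels is a basic test of the capacity of a model. For linear classifiers the outcome is known exactly. With high probability, $\alpha d$ Gaussian points in $\mathbb R^d$ can be separated if $\alpha<2$, and cannot if $\alpha>2$ [Cov65]. If a margin $\kappa\ge0$ is required, the threshold becomes the Gardner capacity $\alpha_c(\kappa)$ [Gar88, ST03].

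The time needed to find a separator is less well understood. At load $\alpha=2(1-\epsilon)$ the best margin has order $\epsilon$, so the perceptron convergence theorem [Nov62] gives $O(\epsilon^{-2})$ updates per example. A replica calculation predicts the same divergence for a rule that maximizes the margin [Opp88]. The standard guarantee for accelerated gradient descent becomes nontrivial after about $\epsilon^{-1}$ passes. These results concern particular algorithms. To our knowledge, it was open whether every memory-efficient algorithm must slow down near capacity, and if so, with what exponent.

In this work we show that the optimal exponent is $1/3$. Our contributions are as follows:

- In Theorem 4 (Section 3) we give an algorithm that fits all but an $o(\epsilon)$ fraction of the labels in $O(\epsilon^{-1/3})$ passes, and all of them in $O(\epsilon^{-1/3}+\log\log d)$ passes. It accesses the data only through matrix-vector products.
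- In Theorem 7 (Section 4) we prove that $\Omega(\epsilon^{-1/3})$ passes are necessary for every algorithm with subquadratic memory.
- Both theorems hold uniformly over margins $\kappa\in[0,1]$ and allow $\epsilon$ to be polynomially small in $d$. They also give the cost of margin maximization and the optimal learning curve at capacity (Remarks 9 and 10).

Section 2 defines the setting, and Sections 3 and 4 state the upper and lower bounds. Section 5 explains the arguments informally. Complete proofs are in the appendix.

### Related Work

**Perceptron algorithms.** Learning times on random patterns were studied for specific rules in [Opp88, AB89]. The worst-case query complexity of linear separation was studied by Kornowski and Shamir [KS24], using adversarial data.

Our algorithm follows the incremental message passing scheme of Montanari [Mon19], in which orthogonal updates are driven by the increments of a martingale. This scheme was developed for perceptron models by El Alaoui and Sellke [ES22] and Montanari and Zhou [MZ24]. See also Zhang and Sun [ZS26], who use inequalities on the remaining variance for the binary perceptron. These works ask which loads can be reached efficiently. We design the martingale and the time grid so as to minimize the number of iterations.

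Our last pass is weighted on the examples that are still misfit, and fits them through their nearly orthogonal noise coordinates. Magen et al. [Mag+24] use this mechanism in the second step of gradient descent on an attention model. Reserving fresh coordinates for such corrections goes back to Kim and Roche [KR98].

**Memory lower bounds.** The closest lower bound is by Dagan, Kur and Shamir [DKS19]. They proved that finding a linear separator in *one* pass takes $\Omega(d^2)$ bits, on a specially constructed distribution. Our bound holds for i.i.d. Gaussian data and for up to polynomially many passes.

Other works trade memory against samples [Raz16, SSV19, LTWY23, GHPS26] or gradient queries [MSSV22]. Celentano, Montanari and Wu [CMW20] prove lower bounds for first-order methods on Gaussian estimation problems. We do not restrict the form of the algorithm. Our Lemma 15 is a Gaussian analogue of the density-restoring step of Göös, Pitassi and Watson [GPW17].

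## 2 Preliminaries

**Notations.** We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, applied coordinatewise to vectors. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$. Entropy, mutual information and relative entropy are denoted by $\mathsf H$, $I$ and $\mathrm{KL}$. The letters $c,C$ stand for positive absolute constants that may change between occurrences, and $\epsilon_0$ is a sufficiently small absolute constant.

### 2.1 Data Generation Setting

The inputs $x_1,\dots,x_n\sim N(0,I_d)$ and the uniform labels $y_1,\dots,y_n\in\{\pm1\}$ are independent. Let $A$ be the matrix with rows $a_i=y_ix_i$. It has i.i.d. standard Gaussian entries and is independent of the labels.

**Definition 1 (separator).** A unit vector $w$ is a *$(\kappa,\delta)$-separator* if $a_i^\top w>\kappa$ for all but at most $\delta n$ indices $i$.

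The Gardner capacity $\alpha_c=\alpha_c(\kappa)$ is given by
$$\frac1{\alpha_c}=\mathbb E_{g\sim N(0,1)}(\kappa-g)_+^2=(1+\kappa^2)\Phi(\kappa)+\kappa\varphi(\kappa).$$
In particular $\alpha_c(0)=2$. For $\kappa\in[0,1]$ the formula gives $\alpha_c\in[1/2,2]$ and
$$1+\frac\kappa5\le\frac1{\alpha_c\Phi(\kappa)}\le1+2\kappa.\tag{1}$$

For a gap $\epsilon>0$ to capacity, define
$$\eta=\epsilon^{1/3},\qquad \delta_\epsilon=\frac{\epsilon}{\log(1/\epsilon)},\qquad \tau=\int_\eta^\infty\frac{dx}{x(\kappa+x)}=\frac1\kappa\log\Big(1+\frac\kappa\eta\Big).$$
At $\kappa=0$ we have $\tau=\epsilon^{-1/3}$. For all $\kappa\in[0,1]$ we have $\log(1/\eta)\le\tau\le\epsilon^{-1/3}$.

### 2.2 Multi-Pass Learning Model

We use the multi-pass version of the model in [DKS19].

**Definition 2 (streaming algorithm).** A *$k$-pass algorithm with memory $s$* reads the examples in the order $1,\dots,n$, and does so $k$ times. Between examples it keeps a state in $\{0,1\}^s$. The next state is an arbitrary measurable function of the time, the current state, the current example and a random seed. The seed is independent of the data and does not count towards the memory. The output is a unit vector determined by the last state and the seed.

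This includes finite-precision implementations of the perceptron rule, gradient descent, cyclic stochastic gradient descent, and their momentum and adaptive variants.

## 3 Fast Learning Near Capacity

We begin with the upper bound.

**Assumption 3 (for the upper bound).**

1. The margin satisfies $0\le\kappa\le1$.
2. The gap satisfies $d^{-1/16}\le\epsilon\le\epsilon_0$.
3. The number of examples is $n=\lfloor(1-\epsilon)\alpha_c(\kappa)d\rfloor$.
4. The memory satisfies $s\ge\epsilon^{-1}d\log^2d$.

Item 2 includes the classical regime in which $\epsilon$ is fixed and $d\to\infty$. In that regime, Item 4 asks for nearly linear memory.

**Theorem 4.** *Under Assumption 3, there are streaming algorithms that succeed with probability at least $0.99$ at the following tasks:*

- *finding a $(\kappa,\delta_\epsilon)$-separator in at most $C\tau$ passes;*
- *finding a $(\kappa,0)$-separator in at most $C(\tau+\log\log d)$ passes.*

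**Remark 5.** In the second item the margins are in fact at least $\kappa+c\epsilon$. For $\kappa=0$, the algorithm therefore attains a constant fraction of the maximum margin.

## 4 A Matching Lower Bound

We next show that neither unlimited computation nor much larger memory improves on Theorem 4.

**Assumption 6 (for the lower bound).**

1. The margin satisfies $0\le\kappa\le1$.
2. The gap satisfies $0<\epsilon\le\epsilon_0$.
3. The number of examples satisfies $\lfloor(1-\epsilon)\alpha_c(\kappa)d\rfloor\le n\le2d$.
4. The memory satisfies $1\le s\le\epsilon^{14}d^2$.

A restriction like Item 4 is needed, because $O(d^2\log d)$ bits suffice to store the data in one pass. We have not optimized the exponents $14$ and $16$.

**Theorem 7.** *Under Assumption 6, every streaming algorithm that outputs a $(\kappa,\delta_\epsilon)$-separator with probability at least $1/2$ makes at least $c\tau$ passes.*

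**Corollary 8.** *Under Assumptions 3 and 6, the optimal number of passes for finding a $(\kappa,\delta_\epsilon)$-separator is*
$$\Theta\big(\kappa^{-1}\log(1+\kappa\epsilon^{-1/3})\big),$$
*which is $\Theta(\epsilon^{-1/3})$ at $\kappa=0$. The same holds for $(\kappa,0)$-separators whenever $\tau\ge\log\log d$.*

For example, take memory $d^{2-a}$ with $0<a<1$, and let $\kappa=0$ and $\epsilon=d^{-a/14}$. Then $\lfloor2(1-\epsilon)d\rfloor$ examples are separable with probability tending to one [Cov65], but finding a separator takes $\Omega(d^{a/42})$ passes.

In the next two remarks $d\to\infty$, the memory lies between $d\log^3d$ and $d^2/\log d$, and the other parameters are fixed.

**Remark 9 (margin maximization).** At a load $\alpha\in[1,2)$, the limiting maximum margin $\kappa_*$ solves $\alpha_c(\kappa_*)=\alpha$, so $\kappa_*=\Theta(2-\alpha)$. A target margin $\kappa_*-\Delta$, with small $\Delta\le\kappa_*/2$, corresponds to $\epsilon=\Theta(\Delta)$. Thus, as $\alpha\to2$, half of the maximum margin costs $\Theta((2-\alpha)^{-1/3})$ passes. Accuracy $\Delta\le\kappa_*^4$ costs $\Theta((2-\alpha)^{-1}\log(1/\Delta))$ passes. Both statements allow a $\delta_\epsilon$ fraction of exceptions.

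**Remark 10 (learning curve at capacity).** For $n=2d$ and large $k$, the best training error after $k$ passes lies between $c/(k^3\log k)$ and $C/k^3$. For the upper bound, ignore a fraction $\epsilon=\Theta(k^{-3})$ of the examples and apply Theorem 4. For the lower bound, apply Theorem 7 with $\epsilon=\Theta(k^{-3})$.

## 5 Proof ideas

This section is informal, and the appendix does not rely on it.

### 5.1 Proof ideas for Section 3

An update along $A^\top\xi$ can raise the margin of each example $i$ by a chosen amount $\xi_i$, which we call a *lift*. As a side effect, every margin receives fresh Gaussian noise of variance $\|\xi\|^2/d$. This is also the squared length of the update. For a unit vector built from orthogonal updates, the final margin of an example is therefore $W(1)+U$. Here $W$ is a Brownian motion, and the total lift $U$ satisfies $\alpha\mathbb EU^2=1$. The cheapest feasible lift is $(\kappa-W(1))_+$, which explains Gardner's formula.

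Each lift answers earlier noise and creates new noise. If a fraction $p$ of the examples respond, the noise variance shrinks by a factor $\alpha p$ per iteration. At $\kappa=0$ the cheapest lift has $p\approx1/2$, so there is almost no contraction.

To speed this up, we give a cushion of size about $\omega$ to the examples within distance $\omega$ of the constraint. This lowers $p$ by order $\omega$ and raises $\mathbb EU^2$ by only $O(\omega^3)$. We can therefore afford $\omega\approx\epsilon^{1/3}$.

A constant contraction rate would still lose a factor $\log(1/\epsilon)$. To avoid this, we give smaller cushions to examples farther from the constraint. Each example keeps its cushion intact until the remaining noise is smaller than the cushion, and then mostly stops responding. The contraction rate then improves geometrically from one noise scale to the next.

### 5.2 Proof ideas for Section 4

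We show that every small-memory algorithm obeys the same accounting. Split the data into many blocks. After a block is read, the transcript can be informative about it in only a few directions, and we add these to a growing subspace. Projecting the final output onto these subspaces splits it into orthogonal increments. The increments made while a block is being read act on it as lifts. All other increments act on it as fresh Gaussian noise.

Near capacity the total lift must be close to the cheapest one. It must therefore respond to the noise that each example has received since it was last read. This response can only come from increments that are still to be made. If their total length is $\theta$, we deduce that half a pass reduces $\theta$ by $O(\kappa\theta+\theta^2+\epsilon^{2/3})$. Integrating this inequality gives $\tau$.

## 6 Conclusion

We determined, up to constants, the number of passes that a memory-efficient algorithm needs to train a perceptron near capacity. We leave open the leading constant, lower bounds when the examples are reshuffled in every pass, and the extension to non-Gaussian data and to networks with hidden layers.

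## A Appendix

### A.1 Proofs for Sec. 3

Reserve $d_2=\lceil\epsilon d/4\rceil$ coordinates, let $d_1=d-d_2$, and split $A=(A_1\ A_2)$ accordingly. In this subsection $\alpha=n/d_1$, so $1/3\le\alpha\le(1-\epsilon/2)\alpha_c$.

#### A.1.1 The lift

Let $W$ be a standard Brownian motion on $[0,1]$ with filtration $(\mathcal F_u)$. For a small $\omega>0$, put $\nu=\omega/200$ and $\beta(z)=\frac\omega6(1+|z|/\omega)^{-3}$. Define
$$Z=W(1-\nu^2)-\kappa,\qquad b=Z_++\beta(Z),\qquad \rho=\min(\nu,b/2),\qquad S=W(1)-W(1-\rho^2).$$
Here $b$ is the cushion, and it is released at time $1-\rho^2$. Given $\mathcal F_{1-\nu^2}$, the variable $S$ has law $N(0,\rho^2)$. Let
$$U_0=\kappa-W(1)+b+S+(S+b/2)_--\mathbb E\big[(S+b/2)_-\mid Z\big],$$
and define
$$\psi(V)=\mathbb E\,\mathrm{Var}(U_0\mid\mathcal F_{1-V}),\qquad r(\theta)=\min\big\{1,\ \omega\max(\theta/\omega,\ \omega/\theta)^{1/3}\big\}.$$

**Lemma 11.** *For all sufficiently small $\omega$:*

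*(a) $W(1)+U_0\ge\kappa$;*

*(b) $\psi(V)\le V\big(\Phi(\kappa)-c\,r(\sqrt V)\big)$ for all $V\in(0,1]$;*

*(c) $\mathbb EU_0\ge0$ and $\mathbb EU_0^2\le1/\alpha_c+C\omega^3$.*

*Proof.* (a) We have
$$W(1)+U_0=\kappa+b/2+(S+b/2)_+-\mathbb E[(S+b/2)_-\mid Z].$$
The last expectation is at most $\rho\le b/2$.

(b) Write the martingale $\mathbb E[U_0\mid\mathcal F_u]$ as $\mathbb EU_0+\int_0^uH\,dW$. By the Itô isometry, $\psi(V)=\int_{1-V}^1\mathbb EH_u^2\,du$. The function $r$ varies by at most a factor $2$ on $[\sqrt V/2,\sqrt V]$. It therefore suffices to prove
$$\mathbb EH_u^2\le\Phi(\kappa)-c\,r(\theta)\qquad\text{for }u=1-\theta^2.\tag{2}$$

*Case $\theta>\nu$.* We have $\mathbb E[U_0\mid\mathcal F_{1-\nu^2}]=F(Z)$, where $F(z)=z_-+\beta(z)$. Let $Y$ be an independent symmetric variable with $\mathbb P(|Y|>y)=(1+y)^{-4}$. Differentiation gives $F'(z)=-\mathbb P(z+\omega Y<0)$. Hence $H_u=-q$, where $q=\mathbb P(Z+\omega Y<0\mid\mathcal F_u)$.

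Since $\mathbb EY=0$ and $\mathbb EY^2<\infty$, Taylor's theorem gives
$$\mathbb Eq=\mathbb E\,\Phi\Big(\frac{\kappa-\omega Y}{\sqrt{1-\nu^2}}\Big)\le\Phi(\kappa)+C\omega^2.$$

The event $|W(u)-\kappa|\le2\theta$ has probability at least $c\theta$. For $\theta\le1/2$ this follows from a lower bound on the density of $W(u)$. For $\theta>1/2$ the event contains $\{W(u)\in[0,1]\}$.

Write $Z+\omega Y=W(u)-\kappa+\sqrt{\theta^2-\nu^2}\,g+\omega Y$ with $g$ standard normal, and note that $\sqrt{\theta^2-\nu^2}+\omega\ge\theta$. On the event above, both $q$ and $1-q$ are at least $\mathbb P(g>2)\,\mathbb P(Y>2)$. Thus
$$\mathbb Eq^2=\mathbb Eq-\mathbb Eq(1-q)\le\Phi(\kappa)+C\omega^2-c\theta.$$
This proves (2), because $\theta>\omega/200$ and $r(\theta)\le C\theta$.

*Case $\theta<\nu$.* If $\rho<\theta$, then $H_u=-1$. If $\rho>\theta$, then $H_u=-\mathbb P(S<-b/2\mid\mathcal F_u)$, and so
$$\mathbb E[H_u^2\mid Z]\le\Phi\big(-b/(2\rho)\big)\le1/2.$$

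On $\{Z\ge0\}$ we have $b\ge\max(Z,\omega/6)$, and hence $\rho=\nu$. This event contributes at most $\mathbb E[\Phi(-Z/(2\nu));Z\ge0]\le\nu$ to $\mathbb EH_u^2$. Also $\mathbb P(Z<0)\le\Phi(\kappa)+\nu$.

If $-r(\theta)/5\le Z<0$, then $1+|Z|/\omega<(\omega/(12\theta))^{1/3}$, because $\omega/\theta>200$. This gives $\beta(Z)>2\theta$, and hence $\rho>\theta$. The density of $Z$ is at least $1/5$ on $[-1,0]$, so this event has probability at least $r(\theta)/25$. Altogether, using $r(\theta)\ge\omega$,
$$\mathbb EH_u^2\le\Phi(\kappa)+2\nu-r(\theta)/50\le\Phi(\kappa)-r(\theta)/100.$$

(c) We have $\mathbb EU_0=\mathbb EF(Z)\ge0$. The function $2|z|\beta(z)+\beta(z)^2$ has integral $O(\omega^3)$, and $Z$ has bounded density. By (b),
$$\mathbb EU_0^2=\mathbb EF(Z)^2+\psi(\nu^2)\le\mathbb EZ_-^2+C\omega^3+\nu^2\Phi(\kappa).$$
Finally, $\frac{d}{du}\mathbb E(\kappa-W(u))_+^2=\Phi(\kappa/\sqrt u)\ge\Phi(\kappa)$. Integrating over $[1-\nu^2,1]$ gives $\mathbb EZ_-^2+\nu^2\Phi(\kappa)\le1/\alpha_c$. ∎

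Take $\omega$ to be a small constant multiple of $\eta$, so that $\alpha\mathbb EU_0^2\le1-\epsilon/4$. Choose $\gamma>0$ so that $U=U_0+\gamma$ satisfies $\alpha\mathbb EU^2=1$. The triangle inequality in $L^2$ gives $\gamma\ge\epsilon/12$, and $\mathbb EU_0\ge0$ gives $\gamma\le2$.

#### A.1.2 The schedule

Let $\Lambda=\epsilon^2$ for the first item of Theorem 4, and $\Lambda=\epsilon^2/\log d$ for the second. Define
$$V_0=1,\qquad V_{t+1}=\alpha\psi(V_t),\qquad \sigma_t^2=V_t-V_{t+1}.$$
Let $K$ be the first index with $V_K\le\Lambda^2$. Put $\xi_0=\mathbb EU$, and for $t\ge1$ put
$$\xi_t=\mathbb E[U\mid\mathcal F_{1-V_t}]-\mathbb E[U\mid\mathcal F_{1-V_{t-1}}].$$

**Lemma 12.** *We have $K\le C(\tau+\log(1/\Lambda))$. For $t<K$, we have $\sigma_t^2=\alpha\mathbb E\xi_t^2\ge c\omega\Lambda^2$.*

*Proof.* By (1) and Lemma 11(b),
$$V_{t+1}\le V_t\big(1-c\kappa-c\,r(\sqrt{V_t})\big).$$
Thus the sequence decreases, and $\sigma_t^2\ge c\omega\Lambda^2$ for $t<K$.

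The same inequality shows that at most $C/(\kappa+r(\theta))$ indices satisfy $\sqrt{V_t}\in(\theta/2,\theta]$. Summing over the scales $\theta=2^j\omega$ in $[\Lambda,2]$ gives
$$K\le C\log\frac1\Lambda+C\sum_{j\ge0}\frac1{\kappa+2^{j/3}\omega}\le C\log\frac1\Lambda+C\tau.$$

Finally, $\sigma_0^2=\alpha(\mathbb EU^2-\mathrm{Var}\,U)=\alpha\xi_0^2$. For $t\ge1$, orthogonality of martingale increments gives $\sigma_t^2=\alpha(\psi(V_{t-1})-\psi(V_t))=\alpha\mathbb E\xi_t^2$. ∎

#### A.1.3 The algorithm

We first describe the algorithm in exact arithmetic. It builds a path $W_i$ for each example. At the start of iteration $t$, the paths are defined on $[0,1-V_t]$. For $t=0,\dots,K-1$ it does the following.

1. Evaluate $\xi_t$ on each path, obtaining $\boldsymbol\xi_t\in\mathbb R^n$. Orthonormalize this vector against $p_0,\dots,p_{t-1}$ to obtain $p_t$. In the degenerate case, take any unit vector orthogonal to them. Let $P_t$ be the projection onto the span of $p_0,\dots,p_t$.
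2. In one pass, compute $A_1^\top p_t$. Write its component orthogonal to $v_0,\dots,v_{t-1}$ as $\ell_tv_t$, with $\ell_t\ge0$ and $\|v_t\|=1$.
3. In another pass, compute $A_1v_t$. Draw $\tilde g_t\sim N(0,I_n)$ from the seed and put $g_t=(I-P_t)A_1v_t+P_t\tilde g_t$. Extend each $W_i$ to time $1-V_{t+1}$ by an independent Brownian bridge with total increment $\sigma_tg_{t,i}$.

The result is $w=\sum_{t<K}\sigma_tv_t$, which satisfies $\|w\|\le1$. The next lemma uses Gaussian conditioning, as in [Bol14].

**Lemma 13.** *The paths $W_i$ are independent Brownian motions. The variable $\ell_t^2$ is chi-squared with $d_1-t$ degrees of freedom, and*
$$A_1v_t=\ell_tp_t+g_t-P_t\tilde g_t.\tag{3}$$

*Proof.* Let $Q_t$ be the projection onto the span of $v_0,\dots,v_t$, and put $P_{-1}=0$ and $Q_{-1}=0$. We claim that, given the history before iteration $t$, the matrix $(I-P_{t-1})A_1(I-Q_{t-1})$ is standard Gaussian on the ranges of these two projections. This is clear for $t=0$.

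Suppose it holds for $t$. The vector $p_t$ is determined by the history. Hence $\ell_tv_t=(I-Q_{t-1})A_1^\top p_t$ is standard Gaussian in dimension $d_1-t$, and it is independent of $(I-P_t)A_1(I-Q_{t-1})$. The other component of $A_1^\top p_t$ is already determined by the earlier products $A_1v_j$.

Given also $\ell_tv_t$, the vector $(I-P_t)A_1v_t$ is standard Gaussian in the range of $I-P_t$, and it is independent of $(I-P_t)A_1(I-Q_t)$. Moreover, $A_1^\top p_j$ lies in the span of $v_0,\dots,v_j$, so $P_tA_1v_t=\ell_tp_t$.

This proves the claim for $t+1$, and it proves (3). It also shows that $g_t\sim N(0,I_n)$ given the history, so the paths are independent Brownian motions. ∎

**Lemma 14.** *With probability at least $0.995$, we have $\|(\kappa+\gamma-A_1w)_+\|\le C\Lambda\sqrt d$.*

*Proof.* We use Markov's inequality three times, each with failure probability $0.001$.

Let $\hat\xi_t=\boldsymbol\xi_t/(\sigma_t\sqrt{d_1})$. By Lemma 12, the Gram matrix of these $K$ vectors has expectation $I$. Since $|U|\le C(1+\sup|W|)$, we have $\mathbb E\xi_t^4\le C$. The rows are independent, so each entry of the Gram matrix has variance at most $C/(\omega^2\Lambda^4d)$. Its Frobenius distance from $I$ is therefore at most
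$$\zeta=\frac{CK}{\omega\Lambda^2\sqrt d}.$$
We have $K\le C\epsilon^{-1/3}\log d$, $\Lambda\ge\epsilon^2/\log d$ and $d\ge\epsilon^{-16}$. Hence
$$\frac{\zeta\sqrt K}{\Lambda}\le\frac{C\epsilon^{-7}\log^5d}{\sqrt d}\le1.$$
In particular $\zeta\le1/2$, and Lemma 19 gives $\|p_t-\hat\xi_t\|\le4\zeta$.

Next, the sum $\sum_{t<K}\big((\ell_t-\sqrt{d_1})^2+\|P_t\tilde g_t\|^2\big)$ has expectation at most $CK^2$. By (3), Cauchy–Schwarz and $\sum_t\sigma_t^2\le1$,
$$\Big\|A_1w-\sum_{t<K}(\boldsymbol\xi_t+\sigma_tg_t)\Big\|\le CK+4\zeta\sqrt{Kd}\le C\Lambda\sqrt d.$$

For the analysis, extend the paths to time $1$. On each path, the sum on the left equals $\mathbb E[U\mid\mathcal F_{1-V_{K-1}}]+W(1-V_K)$. Its mean squared distance from $U+W(1)$ is at most $2\psi(V_{K-1})+2V_K\le8\Lambda^2$. By Lemma 11(a), $U+W(1)\ge\kappa+\gamma$, and the lemma follows. ∎

#### A.1.4 Proof of Thm. 4

We work on the event of Lemma 14. The pass counts follow from Lemma 12 and $\log(1/\epsilon)\le3\tau$.

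**Approximate separation.** At most $C\Lambda^2d/\gamma^2\le C\epsilon^2d\le\delta_\epsilon n$ coordinates of $A_1w$ are below $\kappa+\gamma/2$. We output the normalization of $(w,0)$. Since $\|w\|\le1$, normalizing does not decrease the other margins.

**Exact separation.** Let $f=(\kappa+\gamma-A_1w)_+$, which is independent of $A_2$. In one more pass, compute $z=2A_2^\top f/d_2$. Condition on $f$, and let $a_i'$ denote the rows of $A_2$.

With probability $1-o(1)$, we have $d_2/2\le\|a_i'\|^2\le2d_2$ for all $i$, and
$$\|z\|^2\le\frac{8\|f\|^2}{d_2}\le\frac{C\epsilon^3}{\log^2d}\le\frac\gamma2.$$
In that case
$$a_i'^\top z\ge f_i+\frac2{d_2}\sum_{j\ne i}f_j\,a_i'^\top a_j'.$$
Given $a_i'$ with $\|a_i'\|^2\le2d_2$, the last term is a centered Gaussian of variance at most $C\epsilon^3/\log^2d$. By a union bound, it exceeds $-\gamma/2$ for all $i$ with probability $1-o(1)$.

Hence all margins of $(w,z)$ are at least $\kappa+\gamma/2$, and its norm is at most $1+\gamma/4$. After normalization, all margins are at least $\kappa+\gamma/8$.

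**Memory.** Partition $\mathbb R$ into cells of length $d^{-5}$. In step 3, store only the cell containing $g_{t,i}$. Use the seed to resample $g_{t,i}$ from the standard Gaussian conditioned on that cell. The paths remain independent Brownian motions, and (3) changes by at most $d^{-5}$ per coordinate, so the estimates above still hold. The paths and the vectors $p_t$ are now exact functions of the seed and the stored cells.

It remains to store the vectors $v_t$ and the partial matrix-vector products. With probability $1-o(1)$, all these quantities and all $g_{t,i}$ are bounded by $d^C$, and all $\ell_t\ge1$. As long as the stored cells are correct, one iteration multiplies the rounding error by at most $d^C$. Thus $CK\log d$ bits per number keep all errors below $d^{-10}$.

The probability that some exact $g_{t,i}$ lies within $d^{-10}$ of a cell boundary is $O(nKd^{-5})$. Otherwise, by induction, every stored cell is correct. The slack $\gamma/8$ absorbs the rounding error in the output. The total memory is $CK^2d\log d\le\epsilon^{-1}d\log^2d$. ∎

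### A.2 Proofs for Sec. 4

We may assume $1\le k\le\epsilon^{-1/3}$. Assumption 6 implies $d\ge\epsilon^{-7}$. Let $M=2\lceil\epsilon^{-2}\rceil$ and $m=\lfloor n/M\rfloor$.

By averaging, we can fix the seed, the labels and the last $n-Mm$ rows so that the success probability remains at least $1/2$. Discard these rows and redefine $n=Mm$. Then
$$n\ge(1-C\epsilon)\alpha_cd,\qquad m\le\epsilon^2d,$$
and on success at most $2\delta_\epsilon n$ margins are $\kappa$ or less.

Split the rows into $M$ consecutive blocks $A_B$ of size $m$. A *step* is the reading of one block. There are $T=kM\le3\epsilon^{-7/3}$ steps, and $B(t)$ denotes the block read at step $t$. Let $w$ be the output. For a subspace $L$, write $A_B|_L$ for the restriction of $A_B$ to $L$.

#### A.2.1 A regular transcript

**Lemma 15.** *There are finitely valued random variables $\Pi_0,\dots,\Pi_T$ with $\Pi_0$ constant, deterministic integers $0=N_0\le\dots\le N_T\le T\sqrt s+1$, and random orthonormal vectors $v_1,\dots,v_{N_T}$ with the following properties. Write $L_t=\mathrm{span}(v_1,\dots,v_{N_t})$.*

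*(a) The variable $\Pi_t$ consists of $\Pi_{t-1}$ and a message computed from $\Pi_{t-1}$, $A_{B(t)}$ and fresh randomness. It determines $v_1,\dots,v_{N_t}$. Moreover, $w\in L_T$.*

*(b) Let $0<t<T$ and $B=B(t)$, or let $t=0$ and $B$ be any block. For every finitely valued $Y$, and every unit vector $v\perp L_t$ determined by $(\Pi_t,Y)$,*
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{law}\big(A_Bv\ \big|\ \Pi_t,Y,A_B|_{L_t}\big)\ \Big\|\ N(0,I_m)\Big)\le I(A_B;Y\mid\Pi_t)+\sqrt s.\tag{4}$$

*Proof.* We build the transcript one message at a time. The probability of each message depends only on the earlier messages and on one block. Hence the blocks are always conditionally independent given the transcript.

For a transcript $\Pi$ and a subspace $L$ determined by it, let $\mathcal K_B(\Pi,L)$ be the expected relative entropy of $\mathrm{law}(A_B|_L\mid\Pi)$ with respect to the standard Gaussian law. Define
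$$\Psi=\sum_B\big(I(A_B;\Pi)-\mathcal K_B(\Pi,L)\big).$$
We use three facts.

- Each summand is nonnegative, by data processing.
- The quantity $\mathcal K_B$ does not decrease when $L$ is enlarged (data processing) or when $\Pi$ is extended (convexity).
- A message from another block leaves $I(A_B;\Pi)$ unchanged.

Initially $\Psi=0$. At step $t$, first append the memory state reached after reading $B=B(t)$. This increases $\Psi$ by at most $s$.

Now suppose that $t<T$ and that (4) fails for the current $(\Pi,L)$ and some $(Y,v)$, defined on any extension of the probability space. The failure depends only on the joint law of $(A_B,\Pi,Y)$. Append a fresh sample of $Y$ from its conditional law given $(A_B,\Pi)$, and add the corresponding $v$ to the basis of $L$.

This raises $I(A_B;\Pi)$ by $I(A_B;Y\mid\Pi)$. By the chain rule, it raises $\mathcal K_B$ by at least the left side of (4). Hence $\Psi$ drops by more than $\sqrt s$. Repeat until (4) holds.

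Since $\Psi\ge0$, there are at most $T\sqrt s$ such additions in total. Their number at each step is deterministic, because the decision to add depends only on laws. At step $T$, add one more basis vector so that $w\in L_T$. This is possible because $T\sqrt s+1<d$. For $t=0$, inequality (4) follows from data processing. ∎

#### A.2.2 Lifts and noise

For a random vector $X\in\mathbb R^n$, write $\langle X\rangle=\frac1n\sum_i\mathbb EX_i$. Products of vectors are taken coordinatewise. Let $t(i)$ be the last step up to $t$ at which row $i$ was read, or $0$ if there is none.

**Lemma 16.** *There are numbers $1=\theta_0\ge\dots\ge\theta_T=0$ and random vectors $X,G,U_1,\dots,U_T\in\mathbb R^n$ such that, with $U=\sum_tU_t$:*

*(a) $\langle\mathbf 1\{X\le\kappa\}\rangle\le2\delta_\epsilon$ and $\langle(X-G-U)^2\rangle\le C\epsilon^2$;*

*(b) $\big\langle(\sum_{u>t}U_u)^2\big\rangle\le(1+C\epsilon)\theta_t^2/\alpha_c$ for every $t$;*

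*(c) each $G_i$ is standard normal. For every $t$ and $0\le\vartheta\le\theta_{t(i)}$, there is a standard normal $h$ independent of the pair $\big(G_i-\vartheta h,\ \sum_{u\le t}U_{u,i}\big)$.*

*Proof.* **Increments.** Let $\mathcal E$ be the event that the algorithm succeeds and that $\|A_B\|\le\sqrt d+2\sqrt m$ for all $B$. By Lemma 18, $\mathbb P(\mathcal E)\ge1/3$.

Round the coordinates of $w$ in the basis $(v_j)$ to a point $\lambda$ of a fixed $\epsilon^3$-net of the unit sphere in $\mathbb R^{N_T}$. The net can be taken to have at most $(3/\epsilon^3)^{N_T}$ points. With $J=(\lambda,\mathbf 1_{\mathcal E})$, this gives
$$\mathsf H(J)\le CT\sqrt s\log(1/\epsilon).$$
Define
$$\Delta_t=\sum_{N_{t-1}<j\le N_t}\lambda_jv_j,\qquad \theta_t^2=\sum_{u>t}\|\Delta_u\|^2.$$
The vectors $\Delta_t$ are orthogonal, and $\Delta_t$ is determined by $(J,\Pi_t)$. Their norms are determined by $J$ alone.

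**Noise.** A *window* of a block $B$ is a maximal interval of steps $(t,t']$ in which $B$ is not read. There are at most $2T$ windows. We ignore those with $N_{t'}=N_t$, since their increments vanish. For each other window, write
$$\sum_{t<u\le t'}\Delta_u=\sigma v,$$
where $\sigma\ge0$ and $v\in L_{t'}\cap L_t^\perp$ is a unit vector. If $\sigma=0$, take $v=v_{N_t+1}$.

Apply (4) with $Y=(J,\Pi_{t'})$. Block $B$ sends no message in the window, so $I(A_B;\Pi_{t'}\mid\Pi_t)=0$. Therefore $I(A_B;Y\mid\Pi_t)\le\mathsf H(J)$.

Let $\mathcal G$ be the $\sigma$-field generated by $(J,\Pi_{t'},A_B|_{L_t})$. Lemma 17 gives a vector $g\sim N(0,I_m)$ that is independent of $\mathcal G$, is determined by $\mathcal G$ and $A_Bv$, and satisfies
$$\mathbb E\|A_Bv-g\|^2\le2\mathsf H(J)+2\sqrt s.$$
Since $\mathbb P(\mathcal E)\ge1/3$, there is a value of $J$ on which $\mathcal E$ holds and
$$\sum_{\text{windows}}\mathbb E\big[\|A_Bv-g\|^2\mid J\big]\le CT^2\sqrt s\log(1/\epsilon)\le\epsilon^2d.\tag{5}$$
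The last inequality uses $T\le3\epsilon^{-7/3}$ and $\sqrt s\le\epsilon^7d$.

From now on we condition on this value of $J$. The numbers $\theta_t$ and $\sigma$ become constants. Each $g$ remains standard Gaussian and independent of its $\mathcal G$, because $J$ is $\mathcal G$-measurable.

Put $X=Aw$. Let $U_t$ equal $A_{B(t)}\Delta_t$ on block $B(t)$ and zero elsewhere. Draw independent $\tilde g_t\sim N(0,I_m)$, and define $G$ on block $B$ by
$$G_B=\sum_{\text{windows of }B}\sigma g+\sum_{t:\,B(t)=B}\|\Delta_t\|\,\tilde g_t.$$

**Proof of (a).** The first bound holds because $\mathcal E$ holds. The vector $X-G-U$ is the sum of three errors.

- The rounding error $A(w-\sum_t\Delta_t)$ has norm at most $2\sqrt{Md}\,\epsilon^3\le\epsilon\sqrt d$.
- The window errors have mean squared norm at most $\epsilon^2d$. This follows from (5) and Cauchy–Schwarz, since $\sum\sigma^2\le1$ within each block.
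- The terms containing $\tilde g_t$ have mean squared norm $m\le\epsilon^2d$.

**Proof of (b).** On $\mathcal E$ we have $\|A_B\|\le(1+2\epsilon)\sqrt d$. By orthogonality of the increments,
$$\Big\|\sum_{u>t}U_u\Big\|^2=\sum_B\Big\|A_B\sum_{u>t:\,B(u)=B}\Delta_u\Big\|^2\le(1+2\epsilon)^2d\,\theta_t^2.$$
Now divide by $n\ge(1-C\epsilon)\alpha_cd$.

**Proof of (c).** Fix a block $B$ and one of its windows. The vectors $g$ of its earlier windows are measurable with respect to the $\mathcal G$ of this window. So are the earlier vectors $U_u$ with $B(u)=B$.

It follows that the terms of $G_B$ are independent Gaussian vectors, with total variance $1$ per coordinate. For a row $i$ in $B$, the terms after step $t(i)$ sum to a Gaussian variable $G_i'$ of variance $\theta_{t(i)}^2$. This variable is independent of $\big(G_i-G_i',\sum_{u\le t}U_{u,i}\big)$. Using an auxiliary Gaussian, split $G_i'$ into independent Gaussian parts $\vartheta h$ and $G_i'-\vartheta h$. ∎

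#### A.2.3 Proof of Thm. 7

Take the vectors from Lemma 16. Let $D=(\kappa-G)_+$ be the cheapest lift, and put $R=U-D$ and $e=X-G-U$.

**The lift is close to the cheapest one.** We have $\langle D^2\rangle=1/\alpha_c$. By Lemma 16(b) with $t=0$,
$$\langle R^2+2RD\rangle=\langle U^2\rangle-\langle D^2\rangle\le C\epsilon.$$
Where $D>0$, we have $R=X-\kappa-e$. So $R_-\le|e|$ wherever $D>0$ and $X>\kappa$. Therefore
$$4R_-D\le4|e|D+\tfrac12R^2+8D^2\,\mathbf 1\{X\le\kappa\}.$$
By Lemma 16(a), $\langle|e|D\rangle\le C\epsilon$. The same item and the Gaussian tail of $D$ give
$$\langle D^2\,\mathbf 1\{X\le\kappa\}\rangle\le C\delta_\epsilon\log(1/\delta_\epsilon)\le C\epsilon.$$
Since $2|R|D=2RD+4R_-D$, we conclude that
$$\big\langle\tfrac12R^2+2|R|D\big\rangle\le C\epsilon.\tag{6}$$

**Progress in half a pass.** Fix $t\ge M/2$, write $\theta=\theta_t$, and suppose that $\theta\le x\le\min(\theta_{t-M/2},1/2)$. We claim that
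$$x-\theta\le C_1(\kappa\theta+x^2+\eta^2)\tag{7}$$
for an absolute constant $C_1\ge1$.

Half of the rows are read during the steps $(t-M/2,t]$. Apply Lemma 16(c) with $\vartheta=\theta$ to these rows, and with $\vartheta=x$ to the others. For each row, write
$$G_i=\sqrt{1-\vartheta^2}\,g+\vartheta h,$$
where $g$ and $h$ are independent standard normals. Define the test vector $\phi$ by $\phi_i=-h\,\mathbf 1\{g<\kappa\}$. We bound $\langle U\phi\rangle=\langle D\phi\rangle+\langle R\phi\rangle$ from both sides.

By Lemma 16(c), $\phi_i$ is uncorrelated with $\sum_{u\le t}U_{u,i}$. Also $\langle\phi^2\rangle=\Phi(\kappa)$. Cauchy–Schwarz, Lemma 16(b) and (1) give
$$\langle U\phi\rangle\le(1+C\epsilon)\,\theta\sqrt{\Phi(\kappa)/\alpha_c}\le\Phi(\kappa)\,\theta\,(1+\kappa+C\epsilon).\tag{8}$$

For the other side, consider the event $\mathcal N=\{g<\kappa,\ G_i\ge\kappa-\eta|h|\}$. Since $\vartheta\le1/2$ and $\kappa\ge0$, this event forces $\kappa-2(x+\eta)|h|\le g<\kappa$. Hence
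$$\mathbb P(\mathcal N\mid h)\le(x+\eta)|h|.\tag{9}$$
Gaussian integration by parts in $h$ gives
$$\mathbb ED_i\phi_i=\vartheta\,\mathbb P(g<\kappa,\ G_i<\kappa)\ge\vartheta\big(\Phi(\kappa)-\mathbb P(\mathcal N)\big).$$
Averaging over the rows,
$$\langle D\phi\rangle\ge\Phi(\kappa)\frac{\theta+x}2-x(x+\eta).\tag{10}$$

Finally, we have the pointwise inequality
$$|R\phi|\le\frac{|R|D}\eta+|R|\Big(|\phi|-\frac D\eta\Big)_+\le\frac{|R|D+R^2/2}\eta+\frac\eta2\Big(|\phi|-\frac D\eta\Big)_+^2.$$
The last square vanishes outside $\mathcal N$ and is at most $h^2$. By (9), its expectation is at most $2(x+\eta)$. Using (6) and $\epsilon=\eta^3$, we obtain
$$\langle|R\phi|\rangle\le C\eta^2+\eta(x+\eta).\tag{11}$$
Combining (8), (10) and (11) with $\Phi(\kappa)\ge1/2$ proves (7).

**Summing over the passes.** Let $x_0=1/(4C_1)$ and $p(u)=\kappa u+u^2+\eta^2$. If $x\le x_0$, then
$$C_1x^2\le2C_1\theta^2+2C_1(x-\theta)^2\le2C_1\theta^2+(x-\theta)/2.$$
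In this case (7) gives $x-\theta\le4C_1p(\theta)$. Since $p$ is increasing, $\int_\theta^xdu/p(u)\le4C_1$.

Apply this with $x=\min(\theta_{t-M/2},x_0)$, for each $t\in\{M/2,M,\dots,T\}$ with $\theta_t<x_0$. There are at most $2k$ such intervals $[\theta,x]$, and they cover $[0,x_0]$. Therefore
$$8C_1k\ge\int_0^{x_0}\frac{du}{p(u)}\ge\frac12\int_\eta^{x_0}\frac{du}{u(\kappa+u)}\ge\frac12\Big(\tau-\frac1{x_0}\Big).$$
Since $\tau\ge\log(1/\eta)$ and $\epsilon\le\epsilon_0$, the right side is at least $\tau/4$. ∎

### A.3 Supplement Lemmas

**Lemma 17 (Talagrand [Tal96]).** *Let $X\in\mathbb R^m$ be a random vector and $\mathcal G$ a $\sigma$-field. Suppose that*
$$\chi=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid\mathcal G)\,\|\,N(0,I_m)\big)<\infty.$$
*Then there is $g\sim N(0,I_m)$, independent of $\mathcal G$ and determined by $\mathcal G$ and $X$, such that $\mathbb E\|X-g\|^2\le2\chi$.*

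*Proof.* Let $F_j$ be the conditional distribution function of $X_j$ given $\mathcal G$ and $X_1,\dots,X_{j-1}$. It is almost surely continuous, since $\chi<\infty$. The variables $g_j=\Phi^{-1}(F_j(X_j))$ are i.i.d. standard normal and independent of $\mathcal G$.

Talagrand's one-dimensional inequality states that the monotone coupling of a law $\mu$ with $N(0,1)$ has mean squared cost at most $2\,\mathrm{KL}(\mu\,\|\,N(0,1))$. Apply it conditionally to each coordinate, and sum using the chain rule. ∎

**Lemma 18 ([DS01]).** *For every $t\ge0$, an $m\times d$ matrix with i.i.d. standard Gaussian entries has operator norm at most $\sqrt d+\sqrt m+t$ with probability at least $1-e^{-t^2/2}$.*

**Lemma 19.** *Suppose that the Gram matrix of $z_0,\dots,z_{K-1}$ is within $\zeta\le1/2$ of the identity in Frobenius norm. Then their Gram–Schmidt orthonormalization $p_0,\dots,p_{K-1}$ satisfies $\|p_t-z_t\|\le4\zeta$.*

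*Proof.* Let $q$ be the projection of $z_t$ onto the span of the earlier vectors. Their Gram matrix has least eigenvalue at least $1-\zeta$, so $\|q\|^2\le\zeta^2/(1-\zeta)\le2\zeta^2$. Also $\big|\|z_t\|-1\big|\le\zeta$. Hence
$$\|p_t-z_t\|\le\|q\|+\big|\|z_t-q\|-1\big|\le2\|q\|+\zeta\le4\zeta.\qquad∎$$
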